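# Undecidability of the Discreteness of the Stationary Pseudo-Covariance Matrix in State Estimation with Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When plant output measurements are dropped according to a Markov chain, the stationary distribution of the pseudo-covariance matrix (PCM) of a robust state estimator often looks like a sum of delta functions. This paper asks whether one can tell from the system matrices that it really is such a sum. Under a convergence condition implied by controllability and observability, the distribution is shown to be either discrete or free of atoms. It is discrete exactly when some finite dropping pattern merges two explicit matrices. The main result is that no algorithm decides which case occurs, even for Kalman filters with rational data, a stable plant and a fixed state dimension. These filters have a singular state transition matrix, which is necessary for atoms to exist. For plants with an invertible state transition matrix, the same question is proved undecidable for the limit of the stationary distribution as the measurement noise vanishes. A two dimensional example is solved completely.

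## I. Introduction

A state estimator that receives its data through a network has to work with randomly missing measurements, so its error covariance matrix is random [1]. The stationary distribution of this matrix describes the long run accuracy of the estimator.

For the Kalman filter, convergence to this distribution is established in [2], [3], in the latter through the contraction results of [4]. Probability bounds are derived in [5], and the tail is studied in [6]. For independent droppings, [2] identifies the support as the closure of a countable set and exhibits its fractal structure in a scalar example. This does not reveal whether the countable set itself carries any probability.

Zhou [7] studies the PCM of a robust estimator that includes the Kalman filter as a special case. His simulations show sharp peaks. He approximates the stationary distribution by a series of delta functions, and leaves open the conditions on the system parameters under which this is valid. This suggests a question that does not seem to have been asked. *For which systems is the stationary distribution exactly a sum of delta functions, and can these systems be recognized?*

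Both parts are answered here. Under assumptions (A1) and (A2) of Section II, the distribution is discrete if a *reset word* exists, and has no atoms otherwise (Theorem 1). In both cases, the distribution function used in [7] can be approximated uniformly at a geometric rate (Theorem 2). Nevertheless, the two cases cannot be told apart by any algorithm, either for the robust estimator or for the Kalman filter (Theorem 3). Under the invertibility hypotheses of [7], atoms never occur if the output matrix is nonzero. They can appear in the limit of vanishing measurement noise, and whether they do is again undecidable (Theorem 4).

Several ideas are borrowed. Theorems 1 and 2 rest on the splitting argument for monotone random maps of Dubins and Freedman [8] and Bhattacharya and Lee [9]. The closest undecidability result is that of Blondel and Tsitsiklis [10] on whether some product of two given matrices vanishes, and their cyclic shift is used in Theorem 3. Encodings of words by rational rotations and quaternions appear in [11], [12], and the subgroup used below is Mihailova's [13]. Gamarnik [14] proves undecidability results for stationary probabilities of constrained random walks.

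These undecidability results do not apply directly to an estimator. Its closed loop matrices depend on the running PCM, and its two updates cannot be chosen independently, since a received measurement never increases the PCM. The main step of this paper is a family of Riccati recursions in which the nonlinearity can neither create nor destroy a reset.

Section II describes the recursion. Section III proves the dichotomy, and Section IV the undecidability results. Section V gives an example, and Section VI concludes the paper. The longer proofs are in the appendix.

The following notation is used. PDM stands for positive definite matrix, and symmetric matrices are compared in the semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. The Riemannian distance is $\delta(X,Y)=(\sum_i\ln^2\lambda_i(XY^{-1}))^{1/2}$. The range of a matrix is denoted by $\operatorname{ran}$, vertical stacking by $\operatorname{col}$, and the indicator of a set $\mathcal A$ by $I_{\mathcal A}$. A distribution is *discrete* if a countable set has probability one, and *atomless* if every point has probability zero.

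## II. The Pseudo-Covariance Recursion and Some Preliminaries

Consider a plant with an $n$ dimensional state,
$$x_{k+1}=A(\varepsilon_k)x_k+B(\varepsilon_k)e_k,\qquad y_k=\gamma_kC(\varepsilon_k)x_k+v_k .$$
The noises $e_k$ and $v_k$ have covariance matrices $Q>0$ and $R>0$, and $\varepsilon_k$ is a vector of parametric errors. The nominal matrices are written $A,B,C$, and $[A\ B]$ is assumed to have full row rank. The arrival process $\gamma_k\in\{0,1\}$, $k\in\mathbb Z$, is a stationary Markov chain with
$$\Pr(\gamma_k=1\mid\gamma_{k-1}=1)=\alpha,\qquad \Pr(\gamma_k=0\mid\gamma_{k-1}=0)=\beta,\qquad 0<\alpha,\beta<1 .$$

The robust estimator has a design parameter $\lambda\ge0$ and sensitivity matrices $S$ and $T$. The matrix $S$ stacks the blocks $C\,\partial A/\partial\varepsilon_i$ and $(\partial C/\partial\varepsilon_i)A$, evaluated at $\varepsilon=0$. The matrix $T$ is formed likewise with $B$ in place of $A$. The PCM obeys $P_{k|k}=f_{\gamma_k}(P_{k-1|k-1})$, where
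$$f_0(X)=AXA^T+BQB^T,\qquad f_1(X)=\left[\Psi(X)^{-1}+C^TR^{-1}C\right]^{-1}, \tag{1}$$
$$\begin{aligned}\Psi(X)&=[A\ B]\left(\operatorname{diag}(X,Q)^{-1}+\lambda[S\ T]^T[S\ T]\right)^{-1}[A\ B]^T\\&=\check A\,(X^{-1}+\tilde S^T\tilde S)^{-1}\check A^T+B\check QB^T .\end{aligned} \tag{2}$$
Here $\check Q=(Q^{-1}+\lambda T^TT)^{-1}$, $\check A=A-\lambda B\check QT^TS$ and $\tilde S=\sqrt\lambda\,(I+\lambda TQT^T)^{-1/2}S$.

The analysis in [7] assumes that $A$ and $\check A$ are invertible, and rewrites $f_1$ as the Kalman recursion of a *modified plant*. Equations (1) and (2) need no such assumption. When $S=0$ and $T=0$, they describe the Kalman filter.

The general results below use only the following two properties.

**(A1)** The maps $f_0,f_1$ send PDMs to PDMs, are real analytic, and preserve the semidefinite order. They satisfy $f_1\le f_0$ and $f_\gamma(tX)\le tf_\gamma(X)$ for $t\ge1$. The matrix $f_0(X)-AXA^T$ does not depend on $X$.

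**(A2)** There is a PDM $P^\star$ such that the iterates $f_1^k(X)$ converge to $P^\star$, uniformly over all PDMs $X$.

Property (A1) follows directly from (1) and (2). Property (A2) holds whenever $f_1$ is the Kalman recursion of a controllable and observable plant, and hence under the hypotheses of [7]. Indeed, such a recursion converges to one PDM from every positive semidefinite initial value [15], and observability gives a matrix $X_0$ with $f_1^n(X)\le X_0$ for all $X$. Therefore $f_1^k(0)\le f_1^{k+n}(X)\le f_1^k(X_0)$, which gives uniformity.

For a binary word $w=w_1\cdots w_k$, written in temporal order, put
$$f_w=f_{w_k}\circ\cdots\circ f_{w_1},\qquad \Pr(w)=\Pr(\gamma_1\cdots\gamma_k=w).$$
A *history* is a sequence $(\gamma_k)_{k\le0}$ that contains arbitrarily long runs of ones, as almost every realization does. The next lemma is a version of the convergence results in [2], [3], [7].

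**Lemma 1.** Assume (A1) and (A2). For every history, $f_{\gamma_{-k}\cdots\gamma_0}(X)$ converges as $k\to\infty$, uniformly over all PDMs $X$, to a matrix $P_\infty\ge P^\star$ that does not depend on $X$.

**Proof:** By (A2), for large $l$ there are numbers $t_l\to1$ such that $f_1^l(X)\le t_lf_1^l(X')$ for all PDMs $X,X'$. By (A1), the same inequality holds for $f_w$ whenever $w$ contains $1^l$. The images of the maps $f_{\gamma_{-k}\cdots\gamma_0}$ are nested, so they are eventually bounded and their diameters tend to zero. Finally, $f_1(P^\star)=P^\star$ and $f_0\ge f_1$ give $f_w(P^\star)\ge P^\star$ for every $w$. ◇

The distribution $\nu$ of $P_\infty$ is the stationary distribution of the PCM. Shifting time gives a stationary solution $\hat P_k$ of the recursion, with $\hat P_0=P_\infty$. By the uniformity in Lemma 1, it is almost surely the only solution in PDMs that is defined for all $k\in\mathbb Z$.

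## III. Discreteness and Continuity of the Stationary Distribution

Define
$$\bar P=f_0^n(P^\star),\qquad Z=\tfrac12(P^\star+\bar P),\qquad \mathcal X=\operatorname{ran}(\bar P-P^\star),$$
$$\mathcal C=\{X\ge P^\star:\ \operatorname{ran}(X-P^\star)\subseteq\mathcal X\}.$$
A word $w$ is called a **reset word** if $f_w(\bar P)=f_w(P^\star)$.

**Lemma 2.** Assume (A1) and (A2).

1. Both maps send $\mathcal C$ into itself, and $P_\infty\in\mathcal C$.
2. There is an integer $m\ge1$ such that $f_1^m(X)\le Z\le\bar P\le f_0^m(X)$ for all $X\in\mathcal C$.
3. If $w$ is a reset word, then $f_w$ is constant on $\mathcal C$. Otherwise $f_w(Z)\ne f_w(\bar P)$.

**Proof:** Put $\Delta=f_0(P^\star)-P^\star\ge0$. Then $\bar P-P^\star=\sum_{i<n}A^i\Delta (A^i)^T$, so $\mathcal X$ is the smallest $A$-invariant subspace containing $\operatorname{ran}\Delta$. For $X\in\mathcal C$,
$$0\le f_1(X)-P^\star\le f_0(X)-P^\star=A(X-P^\star)A^T+\Delta .$$
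As $\mathcal C$ is closed and contains $P^\star$, the first statement follows.

The matrix $f_1^m(X)-P^\star$ has its range in $\mathcal X$ and tends to zero uniformly, while $Z-P^\star$ is positive definite on $\mathcal X$. Also, $f_0^m(X)\ge f_0^m(P^\star)\ge\bar P$ for $m\ge n$. This proves the second statement.

Suppose that $f_w(Z)=f_w(\bar P)$, as is true of every reset word by monotonicity. Then $f_w$ is constant on $\{X:Z\le X\le\bar P\}$. This set has nonempty interior in the affine hull of the convex set $\mathcal C$. By analyticity, $f_w$ is constant on $\mathcal C$, and in particular $w$ is a reset word. ◇

Let $F$ be the distribution function of $\delta(P_\infty,P^\star)$. Let $\mathcal R$ be the set of reset words that have no shorter reset word as a suffix.

**Theorem 1.** Assume (A1) and (A2). If a reset word exists, then $\nu$ is discrete and
$$\nu(\mathcal A)=\sum_{w\in\mathcal R}\Pr(w)\,I_{\mathcal A}\big(f_w(P^\star)\big). \tag{3}$$
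If no reset word exists, then $F$ is continuous and $\nu$ is atomless. In particular, the type of $\nu$ does not depend on $\alpha$ or $\beta$.

The proof is given in the appendix.

When the one letter word $1$ is a reset word, $\nu$ is carried by the matrices $f_0^i(P^\star)$, as proposed in [7]. With $\gamma_{st}=\Pr(\gamma_k=1)$, their weights are $\gamma_{st}$ for $i=0$ and $\gamma_{st}(1-\alpha)\beta^{i-1}$ for $i\ge1$. These agree with the weights $\gamma_{st}(1-\gamma_{st})^i$ of [7] only for independent droppings, that is, when $\alpha+\beta=1$.

**Corollary 1.** Assume that the recursion (1) satisfies (A2), that $A$ and $\check A$ are invertible, and that $C\neq0$. Then $F$ is continuous, and every countable set has stationary probability zero.

**Proof:** By (1) and (2), both maps are injective. Moreover, $f_1(X)^{-1}\ge f_0(X)^{-1}+C^TR^{-1}C$, so $f_0(P^\star)\ne P^\star$ and hence $\bar P\neq P^\star$. There is therefore no reset word. ◇

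Thus the limit set of the PCM, which is treated as countable in [7], is uncountable under these hypotheses. Approximation of $F$ by step functions remains accurate in both cases of Theorem 1.

**Theorem 2.** Assume (A1) and (A2), and let $P_{0|0}=P^\star$. Put $\mathcal B_t=\{X:\delta(X,P^\star)\le t\}$ and $p=\min\{\alpha,1-\alpha,\beta,1-\beta\}^m$, with $m$ as in Lemma 2. Then
$$\sup_t\left|\Pr(P_{k|k}\in\mathcal B_t)-F(t)\right|\le\tau_k:=(1-p)^{\lfloor k/m\rfloor}.$$
Moreover, there is a constant $c$ such that for all $M\ge1$,
$$\sup_t\ \mathbf E\Big|\frac1M\sum_{k=1}^MI_{\mathcal B_t}(P_{k|k})-F(t)\Big|^2\le\frac cM .$$

The proof is deferred to the appendix. The second bound replaces the rate $(\ln M/M)^{1/4}$ stated in [7] by $M^{-1/2}$.

## IV. Undecidability of the Discreteness

By the Novikov–Boone theorem and the Higman–Neumann–Neumann embedding theorem [16, Ch. IV], there is a group
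$$\mathcal G=\langle a,b\mid z_1,\dots,z_{d-2}\rangle$$
for which no algorithm decides whether a given word $z$ in $a^{\pm1},b^{\pm1}$ equals the identity. Fix such a group, and put $L=2d+3$ and $N=8L$. Vectors in $\mathbb R^N$ are divided into $L$ blocks of size $8$, indexed by $\mathbb Z_L$. Let $\Pi$ be the permutation matrix that moves block $j$ to position $j+1$.

Given $8\times8$ matrices $D_k$, $k\in\mathbb Z_L$, a **$k$-step** is any map from PDMs to PDMs of the form
$$Y\mapsto cI+D_k\,\psi(Y)\,D_k^T . \tag{4}$$
Here $c$ is a number, and $\psi$ is a scalar function such that $Y>Y'>0$ implies $\psi(Y)>\psi(Y')$ for matrices of every size. Both $c$ and $\psi$ may change from step to step. A map *merges* two matrices if it gives them the same image.

The next lemma is the core of both reductions. Its conclusions hold whatever the nonlinear functions $\psi$ are.

**Lemma 3.** From a word $z$ one can compute rational matrices $D_k$, $k\in\mathbb Z_L$, such that $D_0=I$, $D_{-k}=D_k^T$, $D_1$ is orthogonal, every $D_k^TD_k$ is an orthogonal projection, and the following hold.

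1. If $z=1$ in $\mathcal G$, there are nonzero indices $k_1,\dots,k_l$ such that every succession of a $k_1$-step, …, a $k_l$-step, with any number of $0$-steps inserted, is a constant map.
2. If $z\ne1$ in $\mathcal G$, no finite succession of steps merges two matrices $Y>Y'>0$.

The proofs of this lemma and of the remaining results of this section are in the appendix.

**Theorem 3.** Fix $\alpha,\beta\in(0,1)$. In each of the following two classes there is a computable family of systems with rational data, satisfying (A1) and (A2), for which no algorithm decides whether $\nu$ is discrete.

- **(a)** Robust estimators of state dimension $N$ with $A=\frac12\Pi$, $B=C=Q=R=I$, $\lambda=1$ and a fixed $T$. Only $S$ varies.
- **(b)** Kalman filters of state dimension $2N$ with a fixed stable singular $A$, a fixed invertible $B$, and identity noise covariance matrices. Only $C$ varies, and it has full column rank.

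For the members of these families whose $\nu$ is not discrete, different histories give different values of $P_\infty$.

The two alternatives are therefore far apart. Either the stationary PCM is almost surely determined by finitely many recent droppings, or it records the entire history.

Corollary 1 shows that Theorem 3 cannot hold with both $A$ and $\check A$ invertible. In that class, delta functions can still arise as limits when the sensors become accurate. For a Kalman filter with $R=rI$, denote the stationary distribution by $\nu_r$.

**Lemma 4.** Consider a Kalman filter with $A=\frac12O$, where $O$ is orthogonal, $B=Q=I$, $R=rI$, and $C$ of full row rank with nonzero kernel. Let the columns of $K$ be an orthonormal basis of $\ker C$, and put $E_k=K^TO^kK$. Assume that $E_1$ is $\kappa$ times an orthogonal matrix, with $|\kappa|<1$. For $k\ge1$ define
$$s_k=\sum_{i=0}^{k-1}4^{-i},\qquad \psi_k(y)=\frac1{s_k+4^{-k}/y}-\frac1{s_k},\qquad h_k(Y)=\frac1{s_k}I+E_k\psi_k(Y)E_k^T .$$
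Then the plant is observable, and $\nu_r$ converges weakly to a distribution $\nu_0$ as $r\downarrow0$. If some composition of the maps $h_k$ is constant, $\nu_0$ is discrete. If no composition merges two matrices $Y>Y'>0$, $\nu_0$ is atomless.

**Theorem 4.** Fix $\alpha,\beta\in(0,1)$, and consider Kalman filters with
$$A=\tfrac12\Pi,\qquad B=I_N,\qquad C=[\,0\ \ I_{N-8}\,],\qquad R=rI .$$
There is a computable family of rational PDMs $Q$ with the following properties. Each plant is controllable and observable, and $\nu_r$ is atomless for every $r>0$. As $r\downarrow0$, $\nu_r$ converges weakly to a distribution that is either discrete or atomless. No algorithm decides from $Q$ which of the two it is.

These plants satisfy the invertibility, controllability and observability hypotheses of [7]. Hence, even under those hypotheses, no algorithmically checkable condition characterizes when the stationary distribution tends to a sum of delta functions for accurate sensors.

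## V. An Example

Consider a damped oscillator with one measured coordinate,
$$A=\frac12\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad B=Q=I,\qquad C=[1\ \ 0],\qquad R=r,\qquad 0<\theta<\pi .$$
By Corollary 1, $\nu_r$ is atomless for all $r>0$. Lemma 4 applies with $E_k=\cos k\theta$. The scalar map $h_k$ is constant when $\cos k\theta=0$ and strictly increasing otherwise.

Consequently, $\nu_0$ is discrete exactly when $\theta/\pi$ is a rational number whose reduced denominator is even, and it is atomless for every other $\theta$. Both sets of angles are dense.

For $\theta=\pi/2$, one has $h_1\equiv1$ and $h_k<1$ for $k\ge2$. The limit of $P^\star$ is $\operatorname{diag}(0,1)$, and the limiting covariance matrix takes this value exactly when the last two measurements have arrived. With $\alpha=0.8$ and $\beta=0.3$, this atom has mass $\gamma_{st}\alpha=28/45\approx0.622$. The approximation of [7] assigns it $\gamma_{st}=7/9\approx0.778$.

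## VI. Concluding Remarks

Under (A1) and (A2), the stationary distribution of the PCM is a sum of delta functions precisely when a reset word exists, and it is atomless otherwise. The distribution function $F$ can be approximated at a geometric rate, but the type of the distribution is undecidable. For invertible plants, the undecidability persists in the limit of vanishing measurement noise.

The constructions use many outputs, and no attempt has been made to minimize $N$. Whether the problem is decidable for single output plants remains open.

## Appendix: Proofs of the Technical Results

**A counting estimate.** Let $\mathcal W$ be a set of words that is closed under taking suffixes. Suppose that for every $w$, at most one of $0^mw$ and $1^mw$ belongs to $\mathcal W$. Then
$$\Pr(\gamma_{-k+1}\cdots\gamma_0\in\mathcal W)\le\tau_k . \tag{a.1}$$
Indeed, a stationary two state chain is reversible. Given the most recent symbols, any prescribed block of $m$ preceding symbols thus has probability at least $p$. Each extension by $m$ symbols therefore leaves $\mathcal W$ with conditional probability at least $p$.

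**Proof of Theorem 1:** As $\mathcal C$ is invariant, any word that contains a reset word is a reset word. If one exists, it occurs in almost every history. Almost every history therefore ends with exactly one $w\in\mathcal R$, and then $P_\infty=f_w(\hat P_{-|w|})=f_w(P^\star)$. This proves (3).

Now suppose that there is no reset word, and write $\varphi(X)=\delta(X,P^\star)$. If $P^\star\le X\le X'$ and $X\ne X'$, then $\varphi(X)<\varphi(X')$. To see this, note that the ordered eigenvalues of $(P^\star)^{-1/2}X(P^\star)^{-1/2}$ are at least $1$. When $X$ is replaced by $X'$, none of them decreases and their sum increases.

Lemma 2 now gives, for every word $w$ and all $X,X'\in\mathcal C$,
$$\varphi(f_{1^mw}(X))\le\varphi(f_w(Z))<\varphi(f_w(\bar P))\le\varphi(f_{0^mw}(X')).$$
Fix $t$, and let $\mathcal W=\{w:t\in\varphi(f_w(\mathcal C))\}$. This set is closed under suffixes because $\mathcal C$ is invariant. By the displayed inequalities, it contains at most one of $0^mw$ and $1^mw$. If $\varphi(P_\infty)=t$, every suffix of the history belongs to $\mathcal W$. By (a.1), this event has probability zero. ◇

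**Proof of Theorem 2:** Fix $t$. Let $\mathcal W$ consist of the words $w$ for which $f_w(\mathcal C)$ meets both $\mathcal B_t$ and its complement. This set is closed under suffixes. If $\varphi(f_w(Z))\le t$, then $1^mw\notin\mathcal W$ by Lemma 2. Otherwise $0^mw\notin\mathcal W$. Hence (a.1) applies.

Put $\chi_k=I_{\mathcal B_t}(\hat P_k)$ and $\chi_{k,j}=I_{\mathcal B_t}(f_{\gamma_{k-j+1}\cdots\gamma_k}(P^\star))$. Then $\Pr(\chi_k\ne\chi_{k,j})\le\tau_j$. Taking $j=k$ proves the first bound.

The second eigenvalue of the transition matrix of $\gamma_k$ is $\alpha+\beta-1$. Replacing $\chi_k$ by $\chi_{k,j}$ and using the Markov property gives
$$|\operatorname{Cov}(\chi_0,\chi_k)|\le\tau_j+|\alpha+\beta-1|^{k-j+1},\qquad 0\le j\le k .$$
With $j=\lfloor k/2\rfloor$, the right side is summable in $k$ and independent of $t$. The average of $\chi_1,\dots,\chi_M$ thus has mean $F(t)$ and variance $O(1/M)$. Replacing each $\chi_k$ by $\chi_{k,k}$ changes this average by at most $M^{-1}\sum_k\tau_k^{1/2}=O(1/M)$ in the $L^2$ norm. ◇

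**Proof of Lemma 3:** *A free group of quaternions.* Map $a$ and $b$ to the unit quaternions $(3+4\mathbf i)/5$ and $(3+4\mathbf j)/5$. No nonempty reduced word is mapped to $\pm1$. This is classical [17], and can be checked as follows.

Represent integer quaternions modulo $5$ by
$$\mathbf i\mapsto\begin{bmatrix}2&0\\0&-2\end{bmatrix},\qquad \mathbf j\mapsto\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The quaternions $3+4\mathbf i$, $3-4\mathbf i$, $3+4\mathbf j$, $3-4\mathbf j$ become
$$\begin{bmatrix}1\\0\end{bmatrix}[1\ \ 0],\qquad \begin{bmatrix}0\\1\end{bmatrix}[0\ \ 1],\qquad \begin{bmatrix}3\\1\end{bmatrix}[1\ \ 3],\qquad \begin{bmatrix}1\\3\end{bmatrix}[3\ \ 1].$$
The row of one factor annihilates the column of the next only when the two letters are inverse to each other. A reduced word of length $l\ge1$ is therefore mapped to $5^{-l}$ times an integer quaternion that is not divisible by $5$, and this cannot be $\pm1$.

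For $u$ in the free group on $a,b$, let $\rho(u)$ be the rational orthogonal $4\times4$ matrix of left multiplication by its quaternion. Nonzero quaternions are invertible. Hence
$$\rho(u)+\rho(v)\ \text{is always invertible, and}\ \rho(u)-\rho(v)\ \text{is invertible unless}\ u=v. \tag{a.2}$$

*The matrices $D_k$.* Following [13], let $\mathcal H$ be the group of pairs $(u,v)$ of elements of the free group that are equal in $\mathcal G$. It is generated by the $d$ pairs
$$(a,a),\ (b,b),\ (z_1,1),\ \dots,\ (z_{d-2},1),$$
because $(u,v)=(uv^{-1},1)(v,v)$ and $uv^{-1}$ is a product of conjugates of the $z_i^{\pm1}$. Denote these pairs by $(u_k,v_k)$, and define
$$D_k=\operatorname{diag}(\rho(u_k),\rho(v_k))\quad(1\le k\le d),\qquad D_{d+1}=VU^T,$$
$$U=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix},\qquad V=\frac1{\sqrt2}\begin{bmatrix}\rho(z)\\I\end{bmatrix}.$$
Complete the family by $D_0=I$ and $D_{-k}=D_k^T$. All these matrices are rational. The matrices $U$ and $V$ have orthonormal columns, so each $D_k^TD_k$ is an orthogonal projection.

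Call a step *singular* if its index is $\pm(d+1)$, and *regular* otherwise. The products of the matrices of regular steps are exactly the matrices $G=\operatorname{diag}(\rho(u),\rho(v))$ with $(u,v)\in\mathcal H$. For such a $G$,
$$\begin{aligned}2U^TGV&=\rho(uz)-\rho(v),&\qquad 2V^TGU&=\rho(z^{-1}u)-\rho(v),\\ 2U^TGU&=\rho(u)+\rho(v),&\qquad 2V^TGV&=\rho(z^{-1}uz)+\rho(v).\end{aligned} \tag{a.3}$$

*The case $z=1$ in $\mathcal G$.* The pair $(1,z)$ belongs to $\mathcal H$, and its matrix $G$ satisfies $U^TGV=0$. Take a $(d+1)$-step, then regular steps whose matrices have product $G$, and then another $(d+1)$-step. Inserted $0$-steps do not change $G$.

After the first step, the current matrix acts on $(\operatorname{ran}V)^\perp$ as a scalar that is independent of the input. A regular $k$-step preserves this property, with the subspace moved by $D_k$. Just before the last step, the current matrix $Y$ thus acts on $(\operatorname{ran}GV)^\perp=\operatorname{ran}U$ as a scalar $y$ that is independent of the input. The last step gives
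$$cI+VU^T\psi(Y)UV^T=cI+\psi(y)VV^T,$$
which is constant.

*The case $z\ne1$ in $\mathcal G$.* By (a.2), all four matrices in (a.3) are invertible for every $(u,v)\in\mathcal H$.

Say that two symmetric matrices $Y,Y'$ are *separated on* a nonzero subspace $\mathcal L$ if they act on $\mathcal L^\perp$ as the same scalar and $Y-Y'$ is positive definite on $\mathcal L$. Both matrices then leave $\mathcal L$ invariant, so $\psi(Y),\psi(Y')$ are also separated on $\mathcal L$. A regular $k$-step therefore produces a pair separated on $D_k\mathcal L$.

A singular step has the matrix $U_2U_1^T$, where $(U_1,U_2)$ is $(U,V)$ or $(V,U)$. If $U_1^T\mathcal L=\mathbb R^4$, then
$$U_1^T[\psi(Y)-\psi(Y')]U_1>0 .$$
Both new matrices act as $c$ on $(\operatorname{ran}U_2)^\perp$, so the new pair is separated on $\operatorname{ran}U_2$.

A pair $Y>Y'$ is separated on $\mathbb R^8$, so the condition $U_1^T\mathcal L=\mathbb R^4$ holds at the first singular step. At every later singular step, $\mathcal L$ is $\operatorname{ran}GU$ or $\operatorname{ran}GV$, and the condition holds because the matrices in (a.3) are invertible. The pair thus stays separated and is never merged. ◇

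**Proof of Theorem 3:** Given $z$, put $D=\operatorname{diag}(D_0,\dots,D_{L-1})$ and
$$H=\begin{bmatrix}\frac12\Pi&I\\-D&I\\I-D^TD&0\\0&I\end{bmatrix}.$$
Let $J_\gamma(Y)$ be the matrix of the quadratic form
$$x^TYx+\|x'-\tfrac12\Pi x\|^2+\gamma\|H\operatorname{col}(x,x')\|^2 \tag{a.4}$$
in $(x,x')\in\mathbb R^{2N}$. As $D^TD$ is an orthogonal projection,
$$J_0(Y)=\begin{bmatrix}Y+\frac14I&-\frac12\Pi^T\\-\frac12\Pi&I\end{bmatrix},\qquad J_1(Y)=\begin{bmatrix}Y+\frac32I&-D^T\\-D&4I\end{bmatrix}.$$
Minimization over $x$ gives the Schur complements
$$g_0(Y)=I-\tfrac14\Pi\,(Y+\tfrac14I)^{-1}\Pi^T,\qquad g_1(Y)=4I-D\,(Y+\tfrac32I)^{-1}D^T. \tag{a.5}$$
For every PDM $Y$, they satisfy $0<g_0(Y)<I$ and $3I<g_1(Y)\le4I$.

*The systems in class (a).* Take
$$S=\operatorname{col}(\Pi,\ \tfrac12\Pi-D,\ I-D^TD),\qquad T=\operatorname{col}(I,\ I,\ 0).$$
Denote their blocks by $S_i$ and $T_i$. Up to zero rows, $S$ and $T$ are the sensitivity matrices of the plant with $A(\varepsilon)=\frac12\Pi+\sum_i\varepsilon_iS_i$, $B(\varepsilon)=I+\sum_i\varepsilon_iT_i$ and $C(\varepsilon)=I$. Under the substitution $x'=\frac12\Pi x+e$, the form (a.4) becomes
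$$x^TYx+\|e\|^2+\gamma\left(\|Sx+Te\|^2+\|x'\|^2\right).$$
By (1) and (2), the matrix $Y(P):=P^{-1}$ is therefore updated by $g_\gamma$.

*The systems in class (b).* Take
$$A=\begin{bmatrix}0&I\\0&\frac12\Pi\end{bmatrix},\qquad B=\begin{bmatrix}I&0\\ \frac12\Pi&I\end{bmatrix},\qquad C=H .$$
The state $(x,x')$ evolves by $x_{k+1}=x'_k+e_k^{(1)}$ and $x'_{k+1}=\frac12\Pi x_{k+1}+e_k^{(2)}$. Let $Y(P)$ now be the inverse of the lower right $N\times N$ block of $P$, and put $\sigma(Y)=(Y^{-1}+I)^{-1}$. The information form of the Kalman filter gives
$$f_\gamma(P)=J_\gamma\big(\sigma(Y(P))\big)^{-1}.$$
Hence $Y(P)$ is updated by $g_\gamma\circ\sigma$.

*Verification of (A2).* In the operator norm, $g_1$ is Lipschitz on PDMs with constant $4/9$, and $\sigma(Y)=I-(I+Y)^{-1}$ is Lipschitz with constant $1$. The range of $g_1$ is bounded. In both classes, $f_1(P)$ is a continuous function of $Y(P)$ alone, so (A2) follows.

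*The reduction.* The updates preserve block diagonal matrices. Consequently, $Y(P^\star)$ and $Y(\bar P)$ are block diagonal, with $Y(P^\star)>3I$ and $Y(\bar P)<I$. A reset word merges these two matrices. Conversely, if a word $w$ merges them, then $w1$ is a reset word.

Follow one diagonal block through the recursion. By (a.5), a dropping applies a $0$-step to it and moves it forward by one position. An arrival leaves it at its position $j$ and applies a $j$-step. In both classes, the functions $\psi$ are compositions of translations, positive scalings and an even number of order reversing operations (inversion of PDMs and negation). They therefore have the property required in (4).

If $z\ne1$ in $\mathcal G$, Lemma 3 shows that no block is ever merged, so there is no reset word.

If $z=1$ in $\mathcal G$, use droppings to bring a chosen block to the positions $k_1,\dots,k_l$ of Lemma 3 in turn, with one arrival at each. This merges the block, and it stays merged afterwards. Doing this successively for all $L$ blocks merges $Y(P^\star)$ and $Y(\bar P)$.

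By Theorem 1, $\nu$ is discrete if and only if $z=1$ in $\mathcal G$. An algorithm deciding discreteness would thus solve the word problem of $\mathcal G$.

Finally, let $z\ne1$ in $\mathcal G$, and consider two different histories. At the last time they differ, the two matrices $Y$ are block diagonal by Lemma 1, one greater than $3I$ and the other smaller than $I$. Thereafter they undergo the same steps. By Lemma 3, they are still different at time $0$. ◇

**Proof of Lemma 4:** As $|\kappa|<1$, the matrix $O$ maps no nonzero vector of $\ker C$ into $\ker C$. This gives observability.

The predicted covariance matrix $X=APA^T+I$ is an invertible affine function of $P$, so it suffices to study $X$. It is updated by
$$\tilde f^{\,r}_\gamma(X)=A\left[X-\gamma XC^T(CXC^T+rI)^{-1}CX\right]A^T+I,$$
which is jointly continuous in $X>0$ and $r\ge0$. At $r=0$, omit the superscript and put $Y(X)=K^TX^{-1}K$. Then
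$$\tilde f_1(X)=AK\,Y(X)^{-1}K^TA^T+I .$$
The pair $\tilde f_0,\tilde f_1$ satisfies (A1). Moreover,
$$\tilde f_0^{\,k-1}(\tilde f_1(X))=s_kI+4^{-k}\,O^kK\,Y(X)^{-1}(O^kK)^T .$$
The columns of $O^kK$ are orthonormal. Inverting this matrix separately on their span and on its orthogonal complement gives
$$Y\big(\tilde f_0^{\,k-1}(\tilde f_1(X))\big)=h_k(Y(X)). \tag{a.6}$$

The matrix $h_1(Y)$ is orthogonally similar to $\eta(Y)$, where $\eta(y)=1-\kappa^2/(4y+1)$. The function $\eta$ is nondecreasing, takes its values in $[1-\kappa^2,1]$, and has the unique positive fixed point
$$y^\star=\tfrac18\left(3+\sqrt{25-16\kappa^2}\right)>\tfrac34 .$$
Its iterates therefore converge to $y^\star$ uniformly on $(0,\infty)$. Thus (A2) holds at $r=0$, with the fixed point
$$X^\star=I+\frac1{4y^\star}\,OKK^TO^T<\tfrac43I .$$
Since $\tilde f_0^{\,k}(X^\star)\to\frac43I$, the subspace $\mathcal X$ of Lemma 2 is the whole space. Hence $\bar X:=\tilde f_0^{\,n}(X^\star)>X^\star$.

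For a fixed history, Lemma 1 and monotonicity show that the stationary predicted covariance matrices are nondecreasing in $r$. They are also at least $I$. As $r\downarrow0$, they converge to PDMs that solve the recursion with $r=0$ at all times. By Lemma 1, this solution is the stationary one. The convergence holds almost surely, which proves the weak convergence of $\nu_r$.

If $h_{k_l}\circ\cdots\circ h_{k_1}$ is constant, then $10^{k_1-1}1\cdots10^{k_l-1}1$ is a reset word by (a.6). Conversely, if $w$ is a reset word, so is $1w1$, which has this form. As $\tilde f_1(X)$ determines $Y(X)$, the corresponding composition merges the matrices $Y(X^\star)>Y(\bar X)$. Theorem 1, applied to $\tilde f_0$ and $\tilde f_1$, completes the proof. ◇

**Proof of Theorem 4:** Given $z$, let $\Gamma$ be the block circulant matrix with $\Gamma_{ii}=I$ and $\Gamma_{ij}=D_{j-i}/L$ for $i\ne j$. It is rational and symmetric, and it commutes with $\Pi$. It is positive definite because $\|\Gamma-I\|\le(L-1)/L$. Put $Q=\Gamma^{-1}$.

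In the coordinates $\Gamma^{1/2}x$, the process noise has covariance matrix $I$, and $A=\frac12\Pi$ is unchanged. The columns of $K=\Gamma^{1/2}\operatorname{col}(I_8,0)$ form an orthonormal basis of the kernel of the output matrix. Therefore
$$E_k=K^T\Pi^kK=\Gamma_{0k}=\begin{cases}I,&k\equiv0\pmod L,\\ D_k/L,&\text{otherwise.}\end{cases}$$

Lemma 4 applies with $\kappa=1/L$. The plant is thus observable, and it is controllable because $B=I$. Corollary 1 shows that $\nu_r$ is atomless for $r>0$.

Each $h_k$ is a $(k\bmod L)$-step, with $\psi=\psi_k$ or $\psi=\psi_k/L^2$. By Lemmas 3 and 4, $\nu_0$ is discrete if $z=1$ in $\mathcal G$, and atomless otherwise. An algorithm deciding its type would solve the word problem of $\mathcal G$. ◇
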